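\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tm}{\tilde m}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Lion Solves Constrained Optimization, As Two Energy Balances Show}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lion is a sign-based momentum optimizer found by program search. Chen, Liu, Liang and Liu explained its behavior through a family of Lion-$\phi$ dynamics, which approach a convex constraint set, decrease a Lyapunov function, and accumulate at stationary points of a composite objective. Their proof uses a decomposition of the gradient of the Lyapunov function, followed by LaSalle's invariance principle.

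We give a simpler proof. The objective and the Fenchel--Young gap each satisfy a one-line energy balance. The two balances share their only indefinite term, and cancelling it produces the Lyapunov function and its exact rate of decrease. The computation remains valid with any scalar function in place of the regularizer. Choosing a running average gives stationarity without differentiating the conjugate $\phi^*$, even for bounded trajectories that never become feasible. The same two lines give the discrete-time result.
\end{abstract}

\section{Introduction}

The Lion optimizer \cite{lion} moves the parameters along the sign of a momentum and applies decoupled weight decay. Since it came out of an automated search, it arrived with no indication of which problem it solves. Chen, Liu, Liang and Liu \cite{clll} supplied the answer. Our purpose is to prove their main theorem by a more direct route.

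\paragraph{The Lion-$\phi$ Dynamics}
Given a loss $f$ and a convex function $\phi$ on $\RR^d$, consider
\begin{equation}\label{eq:ode}
\text{Lion-$\phi$ (ODE):}\qquad
\begin{aligned}
\dot m_t&=-\alpha\nabla f(x_t)-\gamma m_t,\\
\dot x_t&=\nabla\phi(\tm_t)-\lambda x_t,
\qquad \tm_t=m_t-\varepsilon(\alpha\nabla f(x_t)+\gamma m_t).
\end{aligned}
\end{equation}
Lion is a discretization of the case $\phi=\norm{\cdot}_1$. Write $\phi^*$ for the conjugate of $\phi$, and set
\[
F(x)=\alpha f(x)+\frac\gamma\lambda\phi^*(\lambda x),
\qquad
G(y,m)=\phi^*(y)+\phi(m)-y^\top m .
\]
The theorem of \cite{clll} says that \eqref{eq:ode} seeks stationary points of $F$. For Lion, this is the problem of minimizing $f$ over the box $\norm{x}_\infty\le1/\lambda$. The certificate is the Lyapunov function
\begin{equation}\label{eq:H}
H(x,m)=F(x)+\eta\,G(\lambda x,m),
\qquad \eta=\frac{1-\varepsilon\gamma}{1+\varepsilon\lambda}.
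\end{equation}

Two proofs that $H$ decreases appear in \cite{clll}. One combines two monotonicity inequalities with an unknown multiplier, and solves for the multiplier that makes the sum a time derivative. The other introduces two auxiliary vector fields and verifies a decomposition of $\nabla H$ in terms of them. Stationarity is then deduced from LaSalle's principle \cite{lasalle}, with $\phi^*$ assumed continuously differentiable.

\paragraph{Two Balances and One Average}
Our proof rests on two observations.

i) \textbf{[Balance]} Differentiate $F$ and $G$ separately, and leave the velocities unexpanded. Apart from nonpositive terms, $F$ changes at rate $-(1-\varepsilon\gamma)\,\dot m^\top\dot x$ and $G$ at rate $(1+\varepsilon\lambda)\,\dot m^\top\dot x$. The weight $\eta$ is the ratio of these coefficients, and no further algebra is needed.

ii) \textbf{[Average]} This computation uses no property of $\phi^*$. We may therefore replace $\phi^*(\lambda x_t)$ by a running average of the values $\phi^*(\nabla\phi(\tm_t))$, which is always finite and continuously differentiable. One inequality for this average gives both the approach to the constraint set and the dissipation needed for stationarity.

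\paragraph{Outline}
Section~\ref{sec:convex} collects the convexity facts we use. Section~\ref{sec:main} states the theorem, proves it in full, and relates the proof to earlier work. Section~\ref{sec:discrete} treats discrete time. Appendix~\ref{sec:scope} examines the hypothesis of the stationarity statement and is not needed for the proofs.

\section{Preliminaries on Convex Functions}\label{sec:convex}

Let $\phi\colon\RR^d\to\RR$ be convex, with conjugate $\phi^*(y)=\sup_q\,(y^\top q-\phi(q))$ and $\dom\phi^*=\{y\colon\phi^*(y)<\infty\}$. Directly from this definition, $G$ is nonnegative and lower semicontinuous, and $\phi^*\ge-\phi(0)$. We use two textbook facts \cite[Corollary 25.5.1 and Theorem 23.5]{rock}. First, if $\phi$ is differentiable then $\nabla\phi$ is continuous. Second,
\begin{equation}\label{eq:fy}
G(y,m)=0\iff y\in\partial\phi(m)\iff m\in\partial\phi^*(y).
\end{equation}
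For $y\in\partial\phi(m)$ and $y'\in\partial\phi(m')$, subtracting $G(y,m)+G(y',m')=0$ from $G(y,m')+G(y',m)$ gives
\begin{equation}\label{eq:mono}
(m-m')^\top(y-y')=G(y,m')+G(y',m)\ge0 .
\end{equation}
When $\phi$ is differentiable, \eqref{eq:fy} shows that this quantity vanishes only if $y=y'$.

A point $x$ is \emph{stationary} for $F$ if $0\in\alpha\nabla f(x)+\gamma\,\partial\phi^*(\lambda x)$. For differentiable $\phi$, by \eqref{eq:fy}, this means
\begin{equation}\label{eq:stat}
\lambda x=\nabla\phi\big(-\tfrac\alpha\gamma\nabla f(x)\big),
\end{equation}
and it implies $\lambda x\in\dom\phi^*$.

\section{Main Result: Continuous-Time}\label{sec:main}

Throughout this section, $f$ is continuously differentiable and $\phi$ is convex and differentiable. The parameters satisfy $\alpha,\gamma,\lambda,\varepsilon>0$ and $\varepsilon\gamma\le1$, so that
\[
\eta\ge0,\qquad \eta':=\gamma+\eta\lambda=\frac{\lambda+\gamma}{1+\varepsilon\lambda}>0 .
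\]

\begin{thm}[Chen, Liu, Liang and Liu \cite{clll}]\label{thm:main}
Let $(x_t,m_t)_{t\ge0}$ be a continuously differentiable solution of \eqref{eq:ode}.

1) \textbf{[Phase 1]} With distance measured in any norm,
\[
\dist(\lambda x_t,\dom\phi^*)\le e^{\lambda(s-t)}\dist(\lambda x_s,\dom\phi^*),\qquad 0\le s\le t.
\]
If $\lambda x_s\in\dom\phi^*$, then $\lambda x_t\in\dom\phi^*$ for all $t\ge s$.

2) \textbf{[Phase 2]} Whenever $H$ is finite and differentiable at $(x_t,m_t)$,
\[
-\ddt H(x_t,m_t)=\Delta:=\eta'\Delta_1+\eta\Delta_2\ge0,
\]
where
\begin{align*}
\Delta_1&=(\tm_t-\nabla\phi^*(\lambda x_t))^\top(\nabla\phi(\tm_t)-\lambda x_t)\ge0,\\
\Delta_2&=\tfrac1\varepsilon(\tm_t-m_t)^\top(\nabla\phi(\tm_t)-\nabla\phi(m_t))\ge0 .
\end{align*}

3) \textbf{[Stationarity]} Suppose that $H(x_s,m_s)$ is finite for some $s$, or that $(x_t)$ is bounded. If $(\bar x,\bar m)$ is an accumulation point of $(x_t,m_t)$ as $t\to\infty$, then $\bar x$ is stationary for $F$ and $\lambda\bar x\in\dom\phi^*$.
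\end{thm}

The hypothesis of part 3 needs a comment. The statement in \cite{clll} asks for $\nabla\phi^*$ to be strictly monotone, which is automatic by \eqref{eq:mono}. The proof there assumes that $\phi^*$ is continuously differentiable and works with a finite $H$. We keep only the finiteness, at a single time, and allow boundedness as an alternative. By part 1, the alternative holds for every trajectory when $\dom\phi^*$ is bounded. Appendix~\ref{sec:scope} shows that part 3 holds for every trajectory when $\nabla\phi^*$ is a true gradient, and that in general it is false if both alternatives are dropped.

We omit time subscripts where possible and put $u=\nabla\phi(\tm)$. The ODE gives three relations:
\begin{equation}\label{eq:rel}
\lambda x=u-\dot x,\qquad
m=\tm-\varepsilon\dot m,\qquad
\alpha\nabla f(x)=-\gamma\tm-(1-\varepsilon\gamma)\dot m .
\end{equation}
In the next lemma, the scalar $r$ stands in for $\phi^*(\lambda x)$, so that $P$ and $Q$ stand in for $F$ and $G$.

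\begin{lem}[Two balances]\label{lem:balance}
For any real function $r$ of time, let $P=\alpha f(x)+\frac\gamma\lambda r$ and $Q=r+\phi(m)-\lambda x^\top m$. Wherever $r$ is differentiable,
\[
-\ddt(P+\eta Q)=\eta'D+\eta\Delta_2,\qquad\text{with}\quad D=\tm^\top\dot x-\dot r/\lambda .
\]
\end{lem}

\begin{proof}
Substituting \eqref{eq:rel} and $\Delta_2=(u-\nabla\phi(m))^\top\dot m$, we get
\begin{alignat*}{2}
\dot P&=\alpha\nabla f(x)^\top\dot x+\tfrac\gamma\lambda\dot r
&&=-\gamma D-(1-\varepsilon\gamma)\,\dot m^\top\dot x,\\
\dot Q&=(\dot r-\lambda m^\top\dot x)+(\nabla\phi(m)-\lambda x)^\top\dot m
&&=-\lambda D-\Delta_2+(1+\varepsilon\lambda)\,\dot m^\top\dot x .
\end{alignat*}
Add $\eta$ times the second line to the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{[Phase 1]} By \eqref{eq:fy}, $\phi^*(u)=u^\top\tm-\phi(\tm)$ is finite and continuous in time. Fix $s$ and any $y_s\in\dom\phi^*$, and for $t\ge s$ define the running averages
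\begin{equation}\label{eq:avg}
\dot y=\lambda(u-y),\qquad \dot r=\lambda(\phi^*(u)-r),\qquad r_s=\phi^*(y_s).
\end{equation}
Then $(y_t,r_t)$ is a weighted average of pairs $(z,\phi^*(z))$. Averaging the inequalities $\phi^*(z)\ge z^\top q-\phi(q)$ gives $r_t\ge y_t^\top q-\phi(q)$ for every $q$. Also, $\lambda x$ solves the same linear equation as $y$. Hence
\begin{equation}\label{eq:jensen}
\phi^*(y_t)\le r_t<\infty,\qquad \lambda x_t-y_t=e^{\lambda(s-t)}(\lambda x_s-y_s).
\end{equation}
Taking norms and the infimum over $y_s$ proves the distance bound. If $\lambda x_s\in\dom\phi^*$, the choice $y_s=\lambda x_s$ gives $\lambda x_t=y_t\in\dom\phi^*$.

\medskip
\textbf{[Phase 2]} Where $H$ is differentiable, so is $\phi^*(\lambda x)$, because its coefficient in $H$ is positive and the other terms are differentiable. Apply Lemma~\ref{lem:balance} with $r=\phi^*(\lambda x)$. Then $P+\eta Q=H$ and $D=(\tm-\nabla\phi^*(\lambda x))^\top\dot x=\Delta_1$. Both $\Delta_1$ and $\Delta_2$ are nonnegative by \eqref{eq:fy} and \eqref{eq:mono}.

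\medskip
\textbf{[Stationarity]} Apply Lemma~\ref{lem:balance} with the average $r$ of \eqref{eq:avg}. By \eqref{eq:jensen},
\begin{equation}\label{eq:D}
D=r+\phi(\tm)-\lambda x^\top\tm\ \ge\ G(y,\tm)-(\lambda x-y)^\top\tm .
\end{equation}
The last term is integrable in time. If $H(x_s,m_s)$ is finite, we choose $y_s=\lambda x_s$ and it vanishes. If $x$ is bounded, then so are $\nabla f(x)$, $m$ and $\tm$, and the term is $O(e^{-\lambda t})$. Since $r\ge-\phi(0)$, the energy $P+\eta Q$ is bounded below along any sequence of times on which $(x,m)$ converges. Integrating the lemma up to such times, and using $\Delta_2\ge0$, gives
\begin{equation}\label{eq:int}
\int_s^\infty G(y_t,\tm_t)\,\mathrm dt<\infty .
\end{equation}

Let $w=-\frac\alpha\gamma\nabla f(\bar x)$. The set of accumulation points is closed, so among those with first component $\bar x$ we may take $(\bar x,\bar m)$ with $\bar m$ \emph{nearest to $w$}. Choose $t_n\to\infty$ with $(x_{t_n},m_{t_n})\to(\bar x,\bar m)$. The vector field is bounded near this point, so for some $T>0$ the paths $\tau\mapsto(x_{t_n+\tau},m_{t_n+\tau})$ on $[0,T]$ are, for large $n$, uniformly bounded and uniformly Lipschitz. By Arzel\`a--Ascoli, a subsequence converges uniformly to a path $(X,M)$. This path consists of accumulation points, and it solves \eqref{eq:ode}, as one sees from the integral form of the equation.

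Since $\lambda x_t-y_t\to0$, lower semicontinuity, Fatou's lemma and \eqref{eq:int} give $\int_0^TG(\lambda X,\tilde M)\,\mathrm d\tau=0$. By \eqref{eq:fy} and continuity, $\dot X=\nabla\phi(\tilde M)-\lambda X=0$ on $[0,T]$. Thus $X\equiv\bar x$, and the momentum equation gives
\[
M_T-w=e^{-\gamma T}(\bar m-w).
\]
The choice of $\bar m$ forces $\bar m=w$. Then $\tilde M_0=w$, and $\dot X_0=0$ reads $\nabla\phi(w)=\lambda\bar x$. This is \eqref{eq:stat}.
\end{proof}

\paragraph{A Shortcut for Smooth $\phi^*$}
In the setting of the proof in \cite{clll}, where $\phi^*$ is continuously differentiable, part 3 needs neither the average nor a limit path. Here $\Delta$ is a continuous function of $(x,m)$, and $H(x_t,m_t)$ decreases to $H(\bar x,\bar m)$. So $\Delta(\bar x,\bar m)=0$: otherwise each visit near this point would lower $H$ by a fixed amount, the speed being locally bounded. Now $\nabla\phi$ and $\nabla\phi^*$ are inverse maps. By \eqref{eq:mono}, $\Delta_1=0$ gives $\tm=\nabla\phi^*(\lambda\bar x)$ at this point, and $\eta\Delta_2=0$ gives $(1-\varepsilon\gamma)\dot m=0$. The last relation in \eqref{eq:rel} becomes $\nabla F(\bar x)=0$.

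\paragraph{Monotonicity for Nonsmooth $\phi^*$}
The proof also shows that $H$ is nonincreasing once it is finite, whether or not it is differentiable. With $y_s=\lambda x_s$ we have $D\ge0$ in \eqref{eq:D}, so \eqref{eq:jensen} and Lemma~\ref{lem:balance} give
\[
H(x_t,m_t)\le P_t+\eta Q_t\le P_s+\eta Q_s=H(x_s,m_s),\qquad s\le t .
\]

\subsection{Connection with Existing Analyses}

\paragraph{Lion-$\phi$ and Its Descendants}
The function $H$ and the dissipation terms $\Delta_1,\Delta_2$ are due to \cite{clll}, as is the averaging idea behind Phase 1. For $\varepsilon=0$, that paper identifies the dynamics with the Hamiltonian descent of O'Donoghue and Maddison \cite{om}. Chen, Li and Liu \cite{muon} carry the Lyapunov method of \cite{clll} over to matrices and apply it to Muon. Sfyraki and Wang \cite{sw} analyze Lion and Muon as stochastic Frank--Wolfe methods. They bound the Frank--Wolfe gap in discrete time, for compact constraint sets and Lipschitz gradients, which is a different statement from Theorem~\ref{thm:main}.

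\paragraph{Objective Plus Gap}
Adding two energies so that an exchanged term cancels is a standard step in the theory of dissipative systems \cite{willems}. The closest precedent we know in optimization is Ruszczy\'nski's analysis of a projected method with averaged subgradients \cite{rus}. He differentiates an objective and a gap function separately, passes to limits of shifted trajectories, and lets the momentum relax while the position is frozen. Our last step follows this pattern, which also underlies the usual proof of LaSalle's principle. Choosing $\bar m$ nearest to $w$ lets us work on one short time interval, with no global compactness.

\paragraph{Averaged Function Values}
Diakonikolas and Orecchia \cite[Section 2.1]{do} replace a nonsmooth convex objective by a running average of its values, which is an upper bound by Jensen's inequality and can be differentiated in time. We apply that device to $\phi^*$. What we add is Lemma~\ref{lem:balance}, with its free scalar $r$, and the observation that this lemma and \eqref{eq:jensen} serve all three parts of the theorem.

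\section{Discrete Time Analysis}\label{sec:discrete}

The companion result of \cite{clll} allows a nondifferentiable $\phi$, and so covers Lion itself. Let $\nabla\phi$ and $\nabla\phi^*$ now denote subgradients. With step size $h>0$, the scheme is
\begin{equation}\label{eq:disc}
\begin{aligned}
m_{t+1}&=\beta_2m_t-(1-\beta_2)\nabla f(x_t),\\
\tm_{t+1}&=\beta_1m_t-(1-\beta_1)\nabla f(x_t),\\
x_{t+1}&=x_t+h\,(u_{t+1}-\lambda x_{t+1}),\qquad u_{t+1}=\nabla\phi(\tm_{t+1}).
\end{aligned}
\end{equation}
Take $F(x)=f(x)+\phi^*(\lambda x)/\lambda$ and $H(x,m)=F(x)+c\,G(\lambda x,m)$, with the constants
\[
c=\frac{h\beta_1}{h\lambda(1-\beta_1)+1-\beta_2},\qquad a=1+\lambda c,\qquad b=\frac{c\,(1-\beta_2)}{h\,(\beta_2-\beta_1)} .
\]
The constants are printed in several inconsistent forms in \cite{clll}. Our $a$, $b$ and contraction factor agree with its appendix, and our $c$ agrees with its stochastic Lion-$\phi$ theorem.

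\begin{thm}\label{thm:disc}
Let $f$ be $L$-smooth, $\phi\colon\RR^d\to\RR$ convex, $\lambda>0$ and $0<\beta_1<\beta_2<1$.

1) For $s\le t$, we have $\dist(\lambda x_t,\dom\phi^*)\le(1+h\lambda)^{s-t}\dist(\lambda x_s,\dom\phi^*)$.

2) If $\lambda x_t\in\dom\phi^*$ and $p\in\partial\phi^*(\lambda x_{t+1})$, then
\[
H(x_{t+1},m_{t+1})-H(x_t,m_t)\le-h\,(a\Delta_t^1+b\Delta_t^2)+\frac{Lh^2}2\norm{u_{t+1}-\lambda x_{t+1}}_2^2,
\]
where
\[
\Delta_t^1=(u_{t+1}-\lambda x_{t+1})^\top(\tm_{t+1}-p)\ge0,\qquad
\Delta_t^2=(u_{t+1}-\nabla\phi(m_{t+1}))^\top(\tm_{t+1}-m_{t+1})\ge0 .
\]
\end{thm}

\begin{proof}
We have $\lambda x_{t+1}=(\lambda x_t+h\lambda u_{t+1})/(1+h\lambda)$. The distance to the convex set $\dom\phi^*$ is a convex function that vanishes at $u_{t+1}$, which proves part 1.

For part 2, write $\delta$ for the increment from $t$ to $t+1$. With $\kappa=\frac{1-\beta_1}{1-\beta_2}>1$ and $\mu=\frac{\beta_1}{1-\beta_2}$, the scheme gives the analogue of \eqref{eq:rel}:
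\[
\lambda x_{t+1}=u_{t+1}-\delta x/h,\qquad m_t=\tm_{t+1}-\kappa\,\delta m,\qquad \nabla f(x_t)=-\tm_{t+1}-\mu\,\delta m .
\]
In particular, $\tm_{t+1}-m_{t+1}=(\kappa-1)\delta m$. Use smoothness of $f$, the subgradient inequalities at time $t+1$, and $\delta(x^\top m)=m_t^\top\delta x+x_{t+1}^\top\delta m$ to get
\begin{alignat*}{2}
\delta F-\tfrac L2\norm{\delta x}_2^2&\le(\nabla f(x_t)+p)^\top\delta x
&&=-h\Delta_t^1-\mu\,\delta m^\top\delta x,\\
\delta G&\le\lambda(p-m_t)^\top\delta x+(\nabla\phi(m_{t+1})-\lambda x_{t+1})^\top\delta m
&&=-h\lambda\Delta_t^1-\tfrac{\Delta_t^2}{\kappa-1}+(\lambda\kappa+\tfrac1h)\,\delta m^\top\delta x .
\end{alignat*}
Add $c=\mu/(\lambda\kappa+1/h)$ times the second line to the first. The signs of $\Delta_t^1$ and $\Delta_t^2$ follow from \eqref{eq:mono}.
\end{proof}

When part 2 applies for all $0\le t<T$, summation gives the averaged bound
\[
\frac1T\sum_{t<T}(a\Delta_t^1+b\Delta_t^2)\le\frac{H(x_0,m_0)-H(x_T,m_T)}{hT}+\frac{Lh}{2T}\sum_{t<T}\norm{u_{t+1}-\lambda x_{t+1}}_2^2 .
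\]

\section{Discussion}

The authors of \cite{clll} remark that their Lyapunov function comes without a physical picture or a constructive derivation. Lemma~\ref{lem:balance} offers one. The objective and the gap act as two reservoirs. Momentum damping drains the first at rate $\gamma\Delta_1$. Weight decay and gradient enhancement drain the second at rates $\lambda\Delta_1$ and $\Delta_2$. The remaining term $\dot m^\top\dot x$ transfers energy between them, and $\eta$ is the only weight that removes it from the total. The condition $\varepsilon\gamma\le1$ says exactly that this weight is nonnegative.

As in \cite{clll}, the continuous-time theorem concerns differentiable $\phi$. We use differentiability to pass from $G(\lambda X,\tilde M)=0$ to $\dot X=0$, and we make no stationarity claim for the differential inclusion associated with the sign function.

\appendix

\section{The Hypothesis of the Stationarity Statement}\label{sec:scope}

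Part 3 of Theorem~\ref{thm:main} leaves out only unbounded trajectories along which $H$ is never finite. We show that these have no accumulation points when $\nabla\phi^*$ is a true gradient, and that otherwise they can violate the conclusion.

\subsection{Differentiable $\phi^*$ Forces Entry}

\begin{lem}
Suppose $\phi^*$ is differentiable at every point where it has a subgradient. If a solution of \eqref{eq:ode} has an accumulation point, then $H(x_t,m_t)$ is finite for some $t$.
\end{lem}

\begin{proof}
Let $\bar u$ be the value of $u=\nabla\phi(\tm)$ at the accumulation point. By \eqref{eq:fy}, $\phi^*$ has a subgradient at $\bar u$. It is therefore differentiable there, and so finite on a ball of some radius $2\rho$ about $\bar u$. Since the speed is locally bounded, there are $T>0$ and $t_n\to\infty$ with $\norm{u_t-\bar u}\le\rho$ on $[t_n,t_n+T]$. Take $y$ from \eqref{eq:avg} and put $\theta=e^{-\lambda T}$. Integrating the equation for $x$ gives
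\[
\lambda x_{t_n+T}=\theta\,y_{t_n}+(1-\theta)\Big[\hat u_n+\frac{\theta}{1-\theta}(\lambda x_{t_n}-y_{t_n})\Big],
\]
where $\hat u_n$ is an average of $u$ over that interval. By \eqref{eq:jensen}, $y_{t_n}\in\dom\phi^*$, and the bracket lies in the ball for large $n$. Convexity gives $\lambda x_{t_n+T}\in\dom\phi^*$.
\end{proof}

\subsection{An Unbounded Infeasible Counterexample}

Let $d=3$ and $\alpha=\gamma=\lambda=\varepsilon=1$. Write $x=(v,\sigma)\in\RR^2\times\RR$, and let $\phi(v,\sigma)=\frac12\norm{v}_2^2$. Then $\dom\phi^*$ is the plane $\sigma=0$, the map $\partial\phi^*$ is strictly monotone, and \eqref{eq:ode} becomes
\[
\dot v=-\nabla_vf(x)-v,\qquad \dot\sigma=-\sigma,\qquad \dot m=-\nabla f(x)-m .
\]
We construct a smooth $f$ and a solution that accumulates at a nonstationary point.

\paragraph{The Curve}
Let $e_1=(1,0)$ and $L_n=10^n$ for $n\ge1$. Define a smooth plane curve $\xi_t$ that alternates passes and returns, with the first pass starting at $t=0$. The $n$th pass runs from $-L_ne_1$ to $L_ne_1$ with velocity $e_1$. The $n$th return takes unit time. At its local time $\tau\in[0,1]$, the curve has polar angle $\pi\theta(\tau)$ and radius
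\[
(1-\theta(\tau))(L_n+\tau)+\theta(\tau)(L_{n+1}+1-\tau),
\]
where $\theta\colon[0,1]\to[0,1]$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. During this return, $\norm{\xi}_2\ge L_n$ and $\norm{\dot\xi}_2=O(L_n)$. Extend the curve to $t<0$ with velocity $e_1$.

\paragraph{The Loss}
Let $\chi$ be a smooth function supported in the unit disc and equal to $1$ near the origin. Set $\psi(v,\sigma)=0$ for $\sigma\le0$, and
\[
\psi(v,e^{-t})=\chi(v-\xi_t)\,(v-\xi_t)^\top(\dot\xi_t-e_1),\qquad
f(v,\sigma)=-\tfrac12\norm{v}_2^2-e_1^\top v-\psi(v,\sigma).
\]
The function $\psi(\cdot,e^{-t})$ is zero outside the returns, and is supported in $\norm{v}_2\ge L_n-1$ during the $n$th return. Hence $\psi$ vanishes in a neighborhood of the plane $\sigma=0$, and $f$ is smooth.

\paragraph{The Trajectory}
At $x_t=(\xi_t,e^{-t})$ we have $-\nabla f(x_t)=\big(\xi_t+\dot\xi_t,\ e^t\,\dot\xi_t^\top(\dot\xi_t-e_1)\big)$. So $x_t$ solves the ODE together with
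\[
m_t=\Big(\xi_t,\ e^{-t}\int_0^te^{2\tau}\,\dot\xi_\tau^\top(\dot\xi_\tau-e_1)\,\mathrm d\tau\Big).
\]
The $n$th pass starts at time $T_n=\sum_{k<n}(2L_k+1)\le L_n/3$ and crosses the origin at $t_n=T_n+L_n$. The integrand vanishes during passes, so the last coordinate of $m_{t_n}$ is $O(L_n^3e^{T_n-L_n})$, which tends to zero. Thus $(x_{t_n},m_{t_n})\to(0,0)$. However, $\nabla\phi(-\nabla f(0))=(e_1,0)\ne0$, so the origin fails \eqref{eq:stat}.

\end{document}
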